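# Energy-Aware Diffusion Least Mean Squares: The Worst-Case Estimation Cost of Equilibrium Activation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In energy-aware diffusion least mean squares (LMS), nodes use regret matching with exploration factor $\delta$ to decide when to sleep. The estimates are known to be consistent, and play is known to track approximate correlated equilibria. This paper determines how much accuracy such activation can cost. The worst case is taken over games with a given bound on the gain from activating; the games may depend on the true parameter and on the LMS step-size $\varepsilon$. We let the step-sizes vanish, with regret matching on the faster timescale, and then let $\delta\to0$. For data that are independent over time and across nodes, the worst-case steady-state mean-square deviation has exact order $\varepsilon\ln(1/\delta)$. Its leading constant is found for white regressors on any connected network, and for colored regressors on homogeneous networks. In these two cases, no activation mechanism that tracks equilibria with the same tolerance has a smaller leading constant. We also obtain the exact worst-case equilibrium tolerance for slowly varying games, and the exact worst-case convergence exponent for weakly dependent data.**

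***Index Terms*—Adaptive networks, correlated equilibrium, diffusion LMS, mean-square deviation, regret matching, stochastic approximation.**

## I. Introduction

This paper concerns the accuracy of diffusion LMS when the nodes decide for themselves when to work. Gharehshiran, Krishnamurthy and Yin [1] proposed an energy-aware version of the diffusion LMS of [2]. An active node fuses its neighbors' estimates and takes an LMS step of size $\varepsilon$, while a sleeping node keeps its estimate. Each node learns when to sleep by regret matching, with step-size $\rho$ and exploration factor $\delta$.

Their main result [1, Theorem 5.1] assumes $\varepsilon=O(\rho^2)$. It states that play tracks approximate correlated equilibria if $\delta$ is small enough, and that the estimation error converges weakly to a solution of a stable differential inclusion. It gives no rate and no steady-state error, and [1, Sec. VII-A] argues that the set-valued limit prevents one from deriving them.

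How much accuracy can a network lose by activating in equilibrium? Since utilities depend on the estimates, a node may fall asleep just when noise has pushed its estimate the wrong way. It then stores that error, and its neighbors build on it. We show that this effect determines the worst case and can be computed.

*Main Results:* Let $G$ bound the gain from activating, let $\xi\ge G$ be the inertia parameter, and let $\kappa\sim\sqrt{\delta\xi/(2G)}$ be defined by (5) below. We require only $\rho\to0$ and $\varepsilon/\rho\to0$.

*1) Worst-Case Steady-State Error:* For independent data, the worst-case mean-square deviation (MSD) has order $\varepsilon\ln(1/\kappa)$ as $\delta\to0$. The worst case ranges over games that may depend on $\varepsilon$ and on the true parameter. We give the leading constant for white regressors and for homogeneous networks. On homogeneous networks it increases with the strength of cooperation.

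*2) A Lower Bound for Every Mechanism:* For the same data and games, any mechanism that tracks correlated equilibria with small tolerance $\eta$ has worst-case MSD at least of order $\varepsilon\ln(G/\eta)$. This includes centralized mechanisms. The algorithm of [1] attains this order, and attains the best constant in the two cases above.

*3) Exact Tolerance and Convergence Exponent:* In slowly varying games, play tracks correlated equilibria with tolerance $G\kappa$, with a finite-time error bound. For weakly dependent data, the limiting error decays with exponent at least $\kappa$ times that of the always-active network. Neither constant can be improved.

*Literature:* Regret matching is due to Hart and Mas-Colell [3], [4], and its tracking properties are studied in [1], [5]. Much faster learning dynamics are now available for fixed games, e.g., [6]; our lower bound does not depend on the learning rule.

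The closest steady-state analyses are those of Zhao and Sayed [7] and Tiglea, Candido and Silva [8]. They give MSD formulas when activation is random but independent of the data, which excludes the feedback studied here. Particular data-dependent sampling rules are designed in [9]. Adaptive data collection is known to cost a logarithmic factor in linear regression [10], and state-dependent selection probabilities can destroy the ergodicity of a Gibbs sampler [11]. To our knowledge, no earlier work determines the worst-case MSD under strategic activation or relates it to the equilibrium tolerance.

Several tools below are borrowed. They are averaging by the Poisson equation [12], convex potentials for regret [13], a linearized error model [7], and the noise splitting and epoch argument of Tsitsiklis [14]. Our worst-case game adapts the greedy Gauss–Southwell rule of coordinate descent [15].

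*Organization:* Section II describes the model, and Section III states the two theorems. Sections IV and V prove them. Section VI gives an example, and Section VII concludes.

## II. Energy-Aware Diffusion LMS

This section recalls the estimator, the game and the algorithm of [1]. A prime denotes transposition, and $s^+=\max\{s,0\}$.

### A. Diffusion LMS

Each of $K\ge2$ nodes observes $y_n^k=h_n^k\bar\theta+v_n^k$, where $\bar\theta\in\mathbb R^M$ and $R_k=\mathbb E h_n^{k\prime}h_n^k$ is positive definite. The connected network is described by a symmetric matrix $Q=[q_{kl}]$ with nonnegative off-diagonal entries and zero row sums. Put $d_k=-q_{kk}>0$.

Node $k$ chooses $a_n^k=0$ (sleep) or $a_n^k=1$ (activate). Starting from fixed initial estimates, it runs [1, eq. (34)]:

$$
\begin{aligned}
\theta_n^k&=(1-a_n^k)\theta_{n-1}^k+a_n^k\big[\phi_{n-1}^k+\varepsilon h_n^{k\prime}(y_n^k-h_n^k\phi_{n-1}^k)\big],\\
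\phi_{n-1}^k&=\theta_{n-1}^k+\varepsilon\textstyle\sum_l q_{kl}\theta_{n-1}^l .
\end{aligned}\tag{1}
$$

Let $x_n=\mathrm{col}\{\theta_n^k-\bar\theta\}$ and $A=\mathrm{diag}\{R_k\}-Q\otimes I_M$. The matrix $A$ is positive definite. Denote its least eigenvalue by $\lambda_A$ and its diagonal blocks by $A_k=R_k+d_kI$, and write $\|x\|_A^2=x'Ax$. Then

$$
x_n^k=x_{n-1}^k+\varepsilon a_n^k\big[-(Ax_{n-1})^k+\zeta_n^k+e_n^k\big],\tag{2}
$$

where

$$
\zeta_n^k=h_n^{k\prime}v_n^k,\qquad e_n^k=(R_k-h_n^{k\prime}h_n^k)x_{n-1}^k-\varepsilon h_n^{k\prime}h_n^k\textstyle\sum_lq_{kl}x_{n-1}^l .
$$

An *activation mechanism* is any rule that chooses $a_n=(a_n^k)_k$ from the history up to time $n-1$ and from randomization independent of the data. Let $\mathcal F_n$ be the history, including randomization, up to time $n$. We use two conditions on the data.

**(D1)** $\sup_n\mathbb E(|h_n^k|^4+|\zeta_n^k|^2)<\infty$. For $X_n=\zeta_n^k$ and for $X_n=h_n^{k\prime}h_n^k-R_k$, the sums $\sum_{\tau=n+1}^{n+m}\mathbb E[X_\tau\mid\mathcal F_n]$ are bounded by a constant, uniformly in $n$ and $m$.

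**(D2)** All $h_n^k$ and $v_n^k$ are mutually independent, with laws that do not depend on $n$ and with finite eighth moments. The noise $v_n^k$ has mean zero and variance $\sigma_k^2>0$.

Condition (D1) is a network-wide form of the mixing condition (C2) of [1], with a moment bound. Condition (D2) implies (D1). Under (D2), $\zeta_n^k$ has covariance $S_k=\sigma_k^2R_k$.

### B. Activation Control Game

Node $k$ has a measurable utility $U^k(a;\boldsymbol\theta)=U^k_{\rm loc}(a;\boldsymbol\theta)+U^k_{\rm glob}(a)$, where $\boldsymbol\theta$ collects all the estimates. Its *gain* from activating is

$$
g^k(a;\boldsymbol\theta)=U^k(1,a^{-k};\boldsymbol\theta)-U^k(0,a^{-k};\boldsymbol\theta).
$$

Fix $G>0$. A *game* is such a family of utilities, possibly depending on $\varepsilon$ and $\bar\theta$, with $|g^k|\le G$ and with $U^k_{\rm glob}$ bounded uniformly in $\varepsilon$. For equilibrium tracking we need slow variation, measured by a number $\omega\ge0$.

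**(S)** For all $m\le n$,

$$
\mathbb E\max_{k,a}|g^k(a;\boldsymbol\theta_n)-g^k(a;\boldsymbol\theta_m)|\le\omega\,(1+\rho(n-m)).
$$

Under (D2), uniformly Lipschitz gains satisfy (S) with $\omega=O(\varepsilon/\rho)$, by (2) and Lemma 4.4. This covers the utilities in [1, eqs. (36), (37)].

### C. Activation Mechanism

Fix $\delta\in(0,1)$ and $\xi\ge G$, and define

$$
\gamma(s)=\delta/2+(1-\delta)\min\{s^+/\xi,\,1/2\}.
$$

*Algorithm 1 ([1]):* Start with zero regrets $r_0^{k,0}=r_0^{k,1}=0$ and any $a_0$. At time $n$, each node $k$ does the following.

1. Independently of the other nodes, it leaves its action $i=a_{n-1}^k$ with probability $\gamma(r_{n-1}^{k,i})$. Let $\psi_n^k$ be the resulting conditional law of $a_n^k$.
2. It updates its estimate by (1).
3. For $i\in\{0,1\}$ and $j=1-i$, it sets

$$
r_n^{k,i}=(1-\rho)r_{n-1}^{k,i}+\rho\big[(1-2i)\,g^k(a_n;\boldsymbol\theta_n)I_{\{a_n^k=i\}}+\nu_n^{k,i}\big],\tag{3}
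$$

$$
\nu_n^{k,i}=U^k_{\rm glob}(j,a_n^{-k})\Big[\frac{\psi_n^k(i)}{\psi_n^k(j)}I_{\{a_n^k=j\}}-I_{\{a_n^k=i\}}\Big].
$$

Recursion (3) is the sum of the local and global regret recursions [1, eqs. (44), (45)], rearranged. Since $\psi_n^k\ge\delta/2$, the $\nu_n^{k,i}$ are bounded martingale differences. As in the analysis of [1], active nodes use their neighbors' current estimates, and every node can evaluate its local utility.

## III. Global Network Performance

Section III-A defines the performance measures and constants. Section III-B states the results.

### A. Global Behavior

For a sequence $b$, write $\langle b_\tau\rangle_n=\rho\sum_{\tau=1}^n(1-\rho)^{n-\tau}b_\tau$. The discounted frequency of joint play is $z_n(a)=\langle I_{\{a_\tau=a\}}\rangle_n$. The activation frequency of node $k$ is $m_n^k=\langle a_\tau^k\rangle_n$. The *equilibrium gap* is

$$
\Delta(z,\boldsymbol\theta)=\max_{k,i,j}\sum_{a^{-k}}z(i,a^{-k})\big[U^k(j,a^{-k};\boldsymbol\theta)-U^k(i,a^{-k};\boldsymbol\theta)\big]\ge0.\tag{4}
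$$

Put $\Delta_n=\Delta(z_n,\boldsymbol\theta_n)$. The set $\mathcal C_\eta(\boldsymbol\theta)$ of correlated $\eta$-equilibria consists of the probability vectors with gap at most $\eta$.

The *two-timescale limit* is the limit $\rho\to0$, $\varepsilon/\rho\to0$ with $\delta$ fixed. We write $\operatorname{Limsup}$ for the corresponding upper limit. The normalized steady-state error is

$$
\mathrm{MSD}=\operatorname{Limsup}\ \limsup_{n\to\infty}\ \varepsilon^{-1}\mathbb E|x_n|^2 .
$$

Let $\mathrm{MSD}^*(\delta)$ be its supremum over all games when Algorithm 1 is used.

Let $\kappa\in(0,1/2)$ be the positive root of

$$
\delta\kappa+(1-\delta)G\kappa^2/\xi=\delta/2 .\tag{5}
$$

As $\delta\to0$, we have $\kappa\sim\sqrt{\delta\xi/(2G)}$ and $\ln(1/\kappa)\sim\frac12\ln(1/\delta)$.

Under (D2), define the convex body $\mathcal P$ and the constant $\Gamma_->0$ by

$$
\mathcal P=\{Y:\ (AY)^{k\prime}(S_kA_k)^{-1}(AY)^k\le1\ \text{ for all }k\},\qquad \Gamma_-=\max_{Y\in\mathcal P}|Y|^2 .
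$$

Let $\lambda_k=\lambda_{\min}(R_k)$, $\alpha_k=\lambda_k+d_k$ and $\bar A=\mathrm{diag}\{\lambda_k\}-Q$. The matrix $\bar A$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $\bar A^{-1}$ has nonnegative entries. Put

$$
w=\bar A^{-1}\mathrm{col}\{\sigma_k\sqrt{\lambda_k\alpha_k}\},\qquad W=\bar A^{-1}\mathrm{col}\{\sigma_k^2\alpha_k\}.
$$

The regressors are *white* if $R_k=\lambda_kI$ for all $k$. In that case set $\Gamma_+=|w|^2$, and otherwise set $\Gamma_+=\sum_kW_k$. The network is *homogeneous* if $R_k=R$, $\sigma_k=\sigma$ and $d_k=d$ for all $k$.

### B. Main Result: From Equilibrium Tolerance to Estimation Error

Below, $C$ denotes constants that may depend on $\delta$ and the model, but not on $n$, $\varepsilon$ or $\rho$.

**Theorem 3.1:** Suppose that every node follows Algorithm 1.

**1)** In every game, for all $k$ and $n$,

$$
\mathbb E(\kappa-m_n^k)^+\le C\sqrt\rho+(1-\rho)^n .\tag{6}
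$$

If (S) holds up to time $n$, then

$$
\mathbb E(\Delta_n-G\kappa)^+\le C(\sqrt\rho+\omega),\tag{7}
$$

$$
\mathbb E\,\mathrm{dist}\big(z_n,\mathcal C_{G\kappa}(\boldsymbol\theta_n)\big)\le C(\sqrt\rho+\omega)+(1-\rho)^n .\tag{8}
$$

In the game with $g^k\equiv-G$, the tolerance $G\kappa$ cannot be lowered.

**2)** Assume (D1). Let $\hat M_n=\mathrm{diag}\{m_n^kI_M\}$, $\hat x_0=x_0$ and $\hat x_n=(I-\varepsilon\hat M_{n-1}A)\hat x_{n-1}$. For every game and every $T$, in probability in the two-timescale limit,

$$
\max_{n\le T/\varepsilon}|x_n-\hat x_n|\to0,\qquad
\max_{n\le T/\varepsilon}\big(\|x_n\|_A-e^{-\kappa\lambda_A\varepsilon n}\|x_0\|_A\big)^+\to0 .\tag{9}
$$

The exponent is attained when $g^k\equiv-G$ and $Ax_0=\lambda_Ax_0$.

**3)** Assume (D2). As $\delta\to0$,

$$
(\Gamma_--o(1))\ln(1/\kappa)\ \le\ \mathrm{MSD}^*(\delta)\ \le\ (\Gamma_++o(1))\ln(1/\kappa).\tag{10}
$$

For white regressors, $\Gamma_-=\Gamma_+=|w|^2$. On a homogeneous network,

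$$
\Gamma_-=\Gamma_+=K\sigma^2\Big(1+\frac{d}{\lambda_{\min}(R)}\Big).
$$

The lower bound in (10) is forced by equilibrium tracking itself, whatever the learning rule.

**Theorem 3.2:** Assume (D2), and let $0<\Gamma<\Gamma_-$. For every sufficiently small $\eta>0$ there is a game with the following properties.

**1)** Its gains are smooth functions of $\mathrm{col}\{\theta^k-\bar\theta\}/\sqrt\varepsilon$ alone. Under every activation mechanism, (S) holds with $\omega=O(\sqrt{\varepsilon/\rho})$ for $\varepsilon\le\rho$.

**2)** Every activation mechanism that satisfies

$$
\operatorname{Limsup}\ \limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\Delta_n\le\eta\tag{11}
$$

has $\mathrm{MSD}\ge\Gamma\ln(G/\eta)$.

Algorithm 1 has tolerance $\eta=G\kappa$ whenever $\omega\to0$. Hence, among mechanisms with that guarantee, it has the best worst-case order. It also has the best leading constant whenever $\Gamma_-=\Gamma_+$.

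*Remark 3.1:* The tolerance has order $\sqrt\delta$ because a node's regret for being active shrinks with its activation frequency. The analysis in [1, eq. (61)] mixes the invariant law for $\delta=0$ with the uniform law. That mixture would suggest order $\delta$, but in general it is not the invariant law of the chain that the nodes run. We use the exact law (12).

## IV. Proof of Theorem 3.1: Performance Analysis of Algorithm 1

Steps 1 and 2 treat the fast timescale. Step 3 treats the transient, and Steps 4 and 5 treat the steady state. Lemmas 4.1, 4.3 and 4.4 are proved in the Appendix.

**Step 1: Activation frequency.** Freeze the regrets at their values at time $n$. The actions then form independent two-state chains, with joint transition matrix $P_n$. Under its invariant law $\pi_n$, the nodes are independent, and node $k$ is active with probability

$$
s_n^k=s(r_n^{k,0},r_n^{k,1}),\qquad s(r^0,r^1)=\frac{\gamma(r^0)}{\gamma(r^0)+\gamma(r^1)} .\tag{12}
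$$

The function $s$ is Lipschitz and depends only on the positive parts of its arguments. It is nondecreasing in $r^0$ and nonincreasing in $r^1$. Equation (5) says that $s(0,G\kappa)=\kappa$.

We repeatedly use that $\mathbb E|\langle b_\tau\rangle_n|\le C\sqrt\rho$ for bounded martingale differences $b_\tau$.

*Lemma 4.1:* Let $\varphi_n:\{0,1\}^K\to\mathbb R$ be $\mathcal F_n$-measurable and uniformly bounded, with $\mathbb E\|\varphi_n-\varphi_{n-1}\|_\infty\le\upsilon$. Then

$$
\mathbb E\big|\langle\varphi_{\tau-1}(a_\tau)-\pi_{\tau-1}\varphi_{\tau-1}\rangle_n\big|\le C(\sqrt\rho+\upsilon).
$$

*Lemma 4.2:* Let $|b_n|\le B$ and $y_n=\langle b_\tau\rangle_n$. Suppose that $b_n\le c+u_n$ whenever $y_{n-1}\ge c$, where $u_n\ge0$. Then

$$
\mathbb E(y_n-c)^+\le2B\rho+(1-\rho)^n(-c)^++\max_{\tau\le n}\mathbb Eu_\tau .
$$

*Proof:* Put $t_n=(y_n-c-2B\rho)^+$. If $y_{n-1}<c$, then $t_n=0$, because $|y_n-y_{n-1}|\le2B\rho$. Otherwise the hypothesis gives $t_n\le(1-\rho)t_{n-1}+\rho u_n$. This inequality therefore always holds, and iterating it proves the claim. ∎

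Fix a node and omit its index. Let $y_n=\langle s_{\tau-1}\rangle_n$. Lemma 4.1 with $\varphi(a)=a^k$ gives $\mathbb E|m_n-y_n|\le C\sqrt\rho$. By (3), $r_n^1\le Gm_n+|\langle\nu_\tau^1\rangle_n|$. Hence, whenever $y_n\le\kappa$,

$$
s_n\ge s(0,r_n^1)\ge\kappa-C\big(|m_n-y_n|+|\langle\nu^1_\tau\rangle_n|\big).
$$

Lemma 4.2 with $b_n=-s_{n-1}$ and $c=-\kappa$ proves (6).

**Step 2: Equilibrium tracking.** Write $g_n(a)=g^k(a;\boldsymbol\theta_n)$, which does not depend on $a^k$. Define

$$
\Psi(r)=\int_0^{r^0}\gamma(t)\,dt+\int_0^{r^1}\gamma(t)\,dt,\qquad
\varphi_n(a)=\big[\gamma(r_n^0)(1-a^k)-\gamma(r_n^1)a^k\big]g_n(a).
$$

By (12) and the product form of $\pi_n$, we have $\pi_n\varphi_n=0$. The function $\Psi$ is convex, vanishes at zero and has a Lipschitz gradient. In particular $\nabla\Psi(r)\cdot r\ge\Psi(r)$. Thus (3) gives

$$
\Psi(r_n)\le(1-\rho)\Psi(r_{n-1})+\rho\big[\varphi_{n-1}(a_n)+\nabla\Psi(r_{n-1})\cdot\nu_n+\|g_n-g_{n-1}\|_\infty+C\rho\big].
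$$

Iterating, and using (S) and Lemma 4.1, we obtain

$$
\mathbb E\Psi(r_n)^+\le C(\sqrt\rho+\omega).\tag{13}
$$

Now let $b_n=-s_{n-1}\,\pi_{n-1}g_{n-1}$ and $y_n=\langle b_\tau\rangle_n$. By (3), (S) and Lemma 4.1 applied to $-a^kg_n(a)$,

$$
\mathbb E|r_n^1-y_n|\le C(\sqrt\rho+\omega).
$$

We claim that $y_n\ge G\kappa$ implies

$$
s_n\le\kappa+C\big(\Psi(r_n)^++|r_n^1-y_n|\big).\tag{14}
$$

If $r_n^1<0$, then $|r_n^1-y_n|\ge G\kappa$, and (14) holds for $C$ large. If $r_n^1\ge0$, then $(r_n^0)^+\le2\Psi(r_n)^+/\delta$ and $r_n^1\ge G\kappa-|r_n^1-y_n|$. Comparison with $s(0,G\kappa)=\kappa$ gives (14).

Since $b_{n+1}\le Gs_n$, Lemma 4.2 with $c=G\kappa$ and (13) yield

$$
\mathbb E(r_n^1-G\kappa)^+\le C(\sqrt\rho+\omega).
$$

Exchanging the two actions gives the same bound for $r_n^0$. By (S), the sum in (4) for $j=1-i$ differs from $r_n^i-\langle\nu_\tau^i\rangle_n$ by at most $2\omega$ in mean. This proves (7).

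For (8), take an exact correlated equilibrium $z^*$ of the finite game at $\boldsymbol\theta_n$. The probability vector $z_n+(1-\rho)^nz^*$ has gap at most $\Delta_n$. If $\Delta_n>G\kappa$, mix it with $z^*$, giving $z^*$ the weight $1-G\kappa/\Delta_n\le(\Delta_n-G\kappa)/(G\kappa)$. The result lies in $\mathcal C_{G\kappa}(\boldsymbol\theta_n)$, so (7) implies (8).

If $g^k\equiv-G$, then $\Delta_n=G\max_km_n^k$, and (6) shows that the tolerance is exact.

**Step 3: Convergence exponent.**

*Lemma 4.3:* Under (D1), for either sequence $X$ in that condition, $\max_{n\le T/\varepsilon}|\varepsilon\sum_{\tau\le n}a_\tau^kX_\tau|\to0$ in probability in the two-timescale limit.

The definition of $m_n^k$ gives

$$
\varepsilon\sum_{\tau=n_1+1}^{n_2}(a_\tau^k-m_{\tau-1}^k)=\frac\varepsilon\rho\,(m_{n_2}^k-m_{n_1}^k).\tag{15}
$$

Write (2) as $x_n=x_{n-1}+\varepsilon(B_nx_{n-1}+b_n)$, where $b_n=\mathrm{col}\{a_n^k\zeta_n^k\}$. By (15) and Lemma 4.3, the partial sums of $\varepsilon(B_\tau+\hat M_{\tau-1}A)$ and of $\varepsilon b_\tau$ tend to zero in probability, uniformly on $n\le T/\varepsilon$. We have

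$$
x_n-\hat x_n=\varepsilon\sum_{\tau\le n}B_\tau(x_{\tau-1}-\hat x_{\tau-1})+\varepsilon\sum_{\tau\le n}\big[(B_\tau+\hat M_{\tau-1}A)\hat x_{\tau-1}+b_\tau\big].
$$

On this horizon $\hat x$ is bounded and has increments $O(\varepsilon)$. Summation by parts shows that the second sum tends to zero uniformly, in probability. Since $\varepsilon\sum_{\tau\le T/\varepsilon}|B_\tau|$ is bounded in mean, Gronwall's inequality gives the first limit in (9).

Next,

$$
\|\hat x_n\|_A^2\le\big(1-2\varepsilon\lambda_A\min_km_{n-1}^k+C\varepsilon^2\big)\|\hat x_{n-1}\|_A^2 .
$$

By (6), $\varepsilon\sum_{n\le T/\varepsilon}\mathbb E(\kappa-m_n^k)^+\to0$, which gives the second limit.

If $g^k\equiv-G$, then (6) and (7) give $\varepsilon\sum_{n\le T/\varepsilon}\mathbb E|m_n^k-\kappa|\to0$. Hence $\hat x_n$ follows $e^{-\kappa A\varepsilon n}x_0$, and the exponent is attained.

**Step 4: Upper bound on the MSD.** Assume (D2), and let $\delta$ be small. In this step $C_0$ denotes constants that depend on neither $\delta$ nor the game. Let $\bar x_n$ solve (2) without the term $e_n^k$, with the same activations and with $\bar x_0=x_0$.

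*Lemma 4.4:* For small $\varepsilon$, $\sup_n\mathbb E|x_n|^2\le C$, and

$$
\limsup_n\mathbb E|\bar x_n|^2\le\frac{C_0\varepsilon}\delta,\qquad
\limsup_n\mathbb E\big(|\bar x_n|^4+|x_n-\bar x_n|^2\big)\le C\varepsilon^2 .
$$

It therefore suffices to bound $\bar x_n$. Put $L=\ln(1/\kappa)$, $J=\lceil L^2\rceil$ and $T=3J/\kappa$. For large $n$, choose $n_0$ so that $(n_0,n]$ consists of $J$ blocks of length $\lceil2/(\kappa\varepsilon)\rceil$. Then $n-n_0\le T/\varepsilon$.

Let $\mathcal E$ be the event that every node is active at least $1/\varepsilon$ times in every block. By (6) and (15), $\mathbb P(\mathcal E)\to1$ in the two-timescale limit, uniformly in $n$.

Split $\bar x=u+b$ on $[n_0,n]$, where $u_{n_0}=0$ and

$$
\begin{aligned}
u_\tau^k&=u_{\tau-1}^k+\varepsilon a_\tau^k(-A_ku_{\tau-1}^k+\zeta_\tau^k),\\
b_\tau^k&=b_{\tau-1}^k+\varepsilon a_\tau^k\big(-A_kb_{\tau-1}^k+\textstyle\sum_{l\ne k}q_{kl}\bar x_{\tau-1}^l\big).
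\end{aligned}
$$

Let $\Pi_k=R_kA_k^{-1}$ and

$$
H=\max_k\max_{n_0\le\tau\le n}|\Pi_k^{-1/2}u_\tau^k|/\sigma_k .
$$

*The noise part.* We claim that, uniformly in $n$,

$$
\operatorname{Limsup}\ \varepsilon^{-1}\mathbb EH^2\le L+C_0\sqrt L .\tag{16}
$$

Each action is chosen independently of the current data. Hence the values of $\zeta^k$ at the successive activation times of node $k$ after $n_0$ are i.i.d. So $u^k$ runs through at most $T/\varepsilon$ steps of an autoregression $\hat u_j=(I-\varepsilon A_k)\hat u_{j-1}+\varepsilon\hat\zeta_j$, with $\hat u_0=0$, whose law does not depend on the game.

By Donsker's theorem and continuous mapping, $\Pi_k^{-1/2}\hat u_{\lfloor t/\varepsilon\rfloor}/(\sigma_k\sqrt\varepsilon)$ converges weakly on $[0,T]$ to an Ornstein–Uhlenbeck process $O_t$ started at zero. Its covariance is at most $I/2$, because the stationary covariance before normalization is $S_kA_k^{-1}/2$. Summation by parts and Doob's inequality give $\mathbb E\max_{j\le T/\varepsilon}|\hat u_j|^4\le C\varepsilon^2$. The second moments of the normalized maxima therefore converge as well.

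The Borell–TIS inequality [16, Theorem 2.1.1] states that an almost surely bounded centered Gaussian process $X$ with variances at most $v$ satisfies

$$
\mathbb P(\sup X>\mathbb E\sup X+s)\le e^{-s^2/(2v)} .
$$

Apply it to $e'O_t$, with $|e|=1$ and $t$ in a unit interval. The expected supremum is at most $C_0$ on every such interval. A union bound gives

$$
\mathbb P\big(\sup_{t\le T}|O_t|>C_0+s\big)\le\lceil T\rceil e^{-s^2}.
$$

With $c_T=(C_0+\sqrt{\ln\lceil T\rceil})^2$, integration shows that $\mathbb E(\sup_{t\le T}|O_t|^2-c_T)^+$ is bounded independently of $\delta$. Summing these excesses over the nodes proves (16), since $\ln T=L+O(\ln L)$.

*Propagation through the network.* Use the following notation.

| Case | $\ell$ | $N^k$ | $\beta_k$ | $c$ |
|---|---|---|---|---|
| White regressors | $1$ | $\lvert b^k\rvert$ | $\sigma_k\sqrt{\lambda_k/\alpha_k}$ | $w$ |
| Otherwise | $2$ | $b^{k\prime}A_kb^k/d_k$ | $\sigma_k^2$ | $W$ |

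For $\varepsilon\|A_k\|\le1$, we claim that

$$
|\bar x_\tau^k|^\ell\le\beta_kH^\ell+N_\tau^k,\tag{17}
$$

$$
N_\tau^k\le(1-\varepsilon\alpha_k)N_{\tau-1}^k+\varepsilon\sum_{l\ne k}q_{kl}|\bar x_{\tau-1}^l|^\ell\quad\text{if }a_\tau^k=1 .\tag{18}
$$

For $\ell=1$, both follow from the triangle inequality. For $\ell=2$, (17) follows from

$$
|u+b|^2\le u'\Pi_k^{-1}u+b'(I-\Pi_k)^{-1}b,\qquad I-\Pi_k=d_kA_k^{-1}.
$$

For (18), put $p=\sum_{l\ne k}q_{kl}\bar x^l$. An activation changes $b'A_kb$ by

$$
\varepsilon\big(|p|^2-|A_kb|^2-|p-A_kb|^2\big)+\varepsilon^2(p-A_kb)'A_k(p-A_kb)\le\varepsilon\big(|p|^2-\alpha_kb'A_kb\big).
$$

Since $|p|^2\le d_k\sum_{l\ne k}q_{kl}|\bar x^l|^2$, (18) follows.

In both cases $\alpha_k(c_k-\beta_k)=\sum_{l\ne k}q_{kl}c_l\ge0$. Set $Z_\tau^k=N_\tau^k-(c_k-\beta_k)H^\ell$. Then $|\bar x_\tau^k|^\ell\le c_kH^\ell+Z_\tau^k$. The variable $Z^k$ is constant during sleep, and at an activation

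$$
Z_\tau^k\le(1-\varepsilon\alpha_k)Z_{\tau-1}^k+\varepsilon\sum_{l\ne k}q_{kl}Z_{\tau-1}^l .
$$

Because $d_k<\alpha_k$, the quantity $\max_k(Z_\tau^k)^+$ never increases. On $\mathcal E$, each block multiplies it by at most

$$
\vartheta=\max_k\frac{d_k+\lambda_ke^{-\alpha_k}}{\alpha_k}<1 .
$$

Initially it is at most $C_0|\bar x_{n_0}|^\ell$. Therefore

$$
|\bar x_n^k|\le c_k^{1/\ell}H+C_0\big(\vartheta^{J/2}+I_{\mathcal E^c}\big)|\bar x_{n_0}| .
$$

By the fourth-moment bound in Lemma 4.4, the term on $\mathcal E^c$ is $o(\sqrt\varepsilon)$ in $L^2$ for large $n$. Since $\sum_kc_k^{2/\ell}=\Gamma_+$, Minkowski's inequality and (16) give

$$
\sqrt{\mathrm{MSD}}\le\sqrt{\Gamma_+(L+C_0\sqrt L)}+C_0\vartheta^{J/2}\delta^{-1/2}.
$$

By (5), $\delta^{-1/2}\le C_0e^{L}$, so the last term vanishes as $\delta\to0$. This proves the upper bound in (10).

**Step 5: Matching lower bound.** Take the game of Theorem 3.2 with $\eta=G\kappa$. By (7), Algorithm 1 satisfies (11) in that game. This gives the lower bound in (10), and in particular $\Gamma_-\le\Gamma_+$.

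In the white and homogeneous cases, some unit vector $e$ satisfies $R_ke=\lambda_ke$ for all $k$. For $Y=w\otimes e$ we have $(AY)^k=\sigma_k\sqrt{\lambda_k\alpha_k}\,e$, so $Y\in\mathcal P$ and $\Gamma_-\ge|w|^2$. This settles the white case. In the homogeneous case $\bar A\mathbf 1=\lambda_{\min}(R)\mathbf 1$, which gives $w_k^2=W_k=\sigma^2(1+d/\lambda_{\min}(R))$. ∎

## V. Proof of Theorem 3.2: A Worst-Case Game

The game pays each node for raising a bounded function $f$ of the network error. A bounded function cannot keep rising, so a network in equilibrium must spend most of its time where no node can raise it appreciably. We construct $f$ so that this happens only when the error is large. This section does not use Theorem 3.1.

Put $L=\ln(G/\eta)$ and $Y_n=x_n/\sqrt{\varepsilon L}$. With $\nabla_k$ the gradient in block $k$, define

$$
\mathcal L_kf(Y)=-(AY)^k\cdot\nabla_kf(Y)+\frac1{2L}\mathrm{Tr}\big(S_k\nabla_k^2f(Y)\big).
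$$

**Step 1: The effect of an activation.**

*Lemma 5.1:* Fix $L$ and a smooth, compactly supported $f$. Uniformly over mechanisms and states,

$$
\mathbb E[f(Y_n)-f(Y_{n-1})\mid\mathcal F_{n-1},a_n]=\varepsilon\sum_ka_n^k\mathcal L_kf(Y_{n-1})+O(\varepsilon^{3/2}).
$$

*Proof:* Write $Y=Y_{n-1}$ and $D=Y_n-Y$. By (2) and (D2), the conditional moments satisfy

$$
\begin{aligned}
\mathbb ED^k&=-\varepsilon a_n^k(AY)^k+O(\varepsilon^2|Y|),\\
\mathbb EDD'&=(\varepsilon/L)\,\mathrm{diag}\{a_n^kS_k\}+O\big(\varepsilon^{3/2}(1+|Y|^2)\big),\\
\mathbb E|D|^4&=O\big(\varepsilon^2(1+|Y|^4)\big).
\end{aligned}
$$

Let $f$ be supported in the centered ball of radius $R_0\ge1$. If $|Y|\le2R_0$, Taylor's formula proves the claim. Otherwise $f(Y)=\mathcal L_kf(Y)=0$, and reaching the support requires $|D|\ge|Y|/2$. That event has probability $O(\varepsilon^2)$. ∎

**Step 2: Construction of $f$.**

*Lemma 5.2:* Let $Y^*$ lie in the interior of $\mathcal P$, and let $\mathcal B$ be a compact set not containing $Y^*$. There are $\iota\in(0,1)$ and $\Lambda>0$ such that, for every large $L$, some smooth compactly supported $f$ satisfies

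$$
\min_k\mathcal L_kf\ge-\Lambda\ \text{ everywhere},\qquad \max_k\mathcal L_kf\ge e^{-\iota L}\ \text{ on }\mathcal B .
$$

*Proof:* Define the residuals $t_k=(AY)^k$ and $t_k^*=(AY^*)^k$, and put $D_k=|A_k^{-1/2}(t_k-t_k^*)|$. Choose $\iota$ with

$$
\max_kt_k^{*\prime}(S_kA_k)^{-1}t_k^*<\iota<1 .
$$

Since $A$ is invertible, $2c_0:=\min_{\mathcal B}\max_kD_k$ is positive.

*One node.* On functions of $t_k$, the operator $\mathcal L_k$ generates an Ornstein–Uhlenbeck semigroup $\mathsf P_s$ with drift $-A_kt_k$. Its invariant law is $N(0,S_kA_k/(2L))$.

Fix a smooth function $\varphi_k(t_k)\in[0,1]$, independent of $L$, that equals one near $t_k^*$ and vanishes where $D_k\ge c_0$. Let $\mu_k$ be its invariant mean. The Gaussian density shows that $\mu_ke^{\iota L}\to\infty$. Put

$$
F_k(t)=\int_0^\infty\big[\mathsf P_s\varphi_k(t)-\mathsf P_s\varphi_k(0)\big]\,ds .
$$

We have $\mathsf P_s\varphi_k(t)=\mathbb E\varphi_k(e^{-A_ks}t+X_s)$, with $X_s$ Gaussian. Its derivatives of order $j\ge1$ are thus $O(e^{-j\alpha_ks})$, uniformly in $L$. Hence $F_k$ is smooth, $F_k(0)=0$, and each derivative of $F_k$ is bounded uniformly in $L$. Integrating $\partial_s\mathsf P_s\varphi_k=\mathcal L_k\mathsf P_s\varphi_k$ gives $\mathcal L_kF_k=\mu_k-\varphi_k$.

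For a small $\tau\in(0,1)$, define

$$
f_k(Y)=-\|Y-Y^*\|_A^2+D_k^2+\tau F_k(t_k).
$$

The gradients of the first two terms in block $k$ are $-2(t_k-t_k^*)$ and $2(t_k-t_k^*)$. They cancel, so

$$
\mathcal L_kf_k=\tau(\mu_k-\varphi_k).\tag{19}
$$

Fix a ball $\mathcal B'$ containing $\mathcal B$ in its interior. On $\mathcal B'$, all $f_k$ and their first two derivatives are bounded uniformly in $L\ge1$. In particular, $|\mathcal L_jf_k|\le\Lambda_0$ there for a constant $\Lambda_0$.

Let $Y\in\mathcal B$, and let $k$ maximize $f_k(Y)$. Then $D_k^2\ge4c_0^2-O(\tau)$. For $l\ne k$, the vector $A^{-1}\nabla(D_k^2-D_l^2)$ has $k$th block $2A_k^{-1}(t_k-t_k^*)$. We can therefore fix $\tau$ and $c_1>0$, independent of $L$ and $Y$, such that

$$
\varphi_k(t_k)=0,\qquad \sum_j|S_j^{1/2}\nabla_j(f_k-f_l)|^2\ge c_1\quad\text{for all }l\ne k .\tag{20}
$$

*Combining the nodes.* For $\beta\ge1$, let $f^\circ=\beta^{-1}\ln\sum_ie^{\beta f_i}$ and $p_i=e^{\beta(f_i-f^\circ)}$. Differentiation gives

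$$
\mathcal L_jf^\circ=\sum_ip_i\mathcal L_jf_i+\frac\beta{4L}\sum_{i,l}p_ip_l|S_j^{1/2}\nabla_j(f_i-f_l)|^2 .\tag{21}
$$

Thus $\mathcal L_jf^\circ\ge-\Lambda_0$ on $\mathcal B'$, for every $\beta$.

Let $\mu=\min_i\mu_i$ and $\upsilon=\tau\mu/(2K\Lambda_0)$. Take $Y\in\mathcal B$ and a maximizer $k$, so that $p_k\ge1/K$.

- If $1-p_k\le\upsilon$, then (19)–(21) give $\mathcal L_kf^\circ\ge\tau\mu/K-\upsilon\Lambda_0=\tau\mu/(2K)$.
- If $1-p_k>\upsilon$, then (20) and (21) give $\sum_j\mathcal L_jf^\circ\ge-K\Lambda_0+\beta\upsilon c_1/(4LK)$. Choose $\beta=\beta(L)$ so that this is at least $K$.

For large $L$, it follows that $\max_j\mathcal L_jf^\circ\ge e^{-\iota L}$ on $\mathcal B$.

Finally, put $f=\chi f^\circ$, where $\chi\in[0,1]$ is a fixed smooth cutoff that is supported in $\mathcal B'$ and equals one near $\mathcal B$. Then

$$
\mathcal L_jf=\chi\mathcal L_jf^\circ+f^\circ\mathcal L_j\chi+L^{-1}(\nabla_j\chi)'S_j\nabla_jf^\circ .
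$$

Both $f^\circ$ and $\nabla f^\circ=\sum_ip_i\nabla f_i$ are bounded on $\mathcal B'$, uniformly in $\beta$ and $L$. This gives a lower bound $-\Lambda$ that does not depend on $L$. ∎

**Step 3: The game.** Choose $\Gamma'$ and an interior point $Y^*$ of $\mathcal P$ with $\Gamma<\Gamma'<|Y^*|^2$. Apply Lemma 5.2 with $\mathcal B=\{|Y|^2\le\Gamma'\}$. Set $U^k_{\rm glob}=0$, let sleeping pay zero, and let activating pay

$$
g^k(Y)=G\,\frac{\mathcal L_kf(Y)}{2\Lambda+\mathcal L_kf(Y)} .
$$

These functions are smooth and compactly supported, and

$$
|g^k|\le G,\qquad g^k\le\frac G{2\Lambda}\mathcal L_kf,\qquad \max_kg^k\ge\frac{Ge^{-\iota L}}{2\Lambda+1}\ \text{ on }\mathcal B .\tag{22}
$$

In the rest of the proof, $C$ may depend on $L$. Apply Lemma 5.1 to $g^k$ and to $(g^k)^2$. The increments of $g^k(Y_n)$ then have conditional mean and second moment $O(\varepsilon)$. Hence, for $\varepsilon\le\rho$,

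$$
\mathbb E|g^k(Y_n)-g^k(Y_m)|\le C\big(\varepsilon(n-m)+\sqrt{\varepsilon(n-m)}\big)\le C\sqrt{\varepsilon/\rho}\,\big(1+\rho(n-m)\big).
$$

This proves part 1).

Write $\operatorname{av}b_n=\limsup_NN^{-1}\sum_{n\le N}b_n$. Since $f$ is bounded, summing Lemma 5.1 over time and using (22) gives

$$
\operatorname{av}\mathbb E\sum_ka_n^kg^k(Y_{n-1})\le C\sqrt\varepsilon .
$$

By (S), $m_n^kg^k(Y_n)$ differs from $\langle a_\tau^kg^k(Y_{\tau-1})\rangle_n$ by at most $3\omega$ in mean. Discounting changes the average of the first $N$ terms of a bounded sequence by $O(1/(\rho N))$. Therefore

$$
\operatorname{av}\mathbb E\sum_km_n^kg^k(Y_n)\le C\sqrt{\varepsilon/\rho}.\tag{23}
$$

The gains do not depend on the actions, and $z_n$ has total mass $1-(1-\rho)^n$. Applying (4) to the profitable deviation of node $k$ gives

$$
g^k(Y_n)^+\le m_n^kg^k(Y_n)+\Delta_n+G(1-\rho)^n .
$$

Sum over $k$, and use (11), (22), (23) and $\eta=Ge^{-L}$. This yields

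$$
\operatorname{Limsup}\ \operatorname{av}\mathbb P(Y_n\in\mathcal B)\le K(2\Lambda+1)e^{-(1-\iota)L}.
$$

Since $|x_n|^2>\Gamma'\varepsilon L$ whenever $Y_n\notin\mathcal B$,

$$
\mathrm{MSD}\ge\Gamma'L\big(1-K(2\Lambda+1)e^{-(1-\iota)L}\big).
$$

The right side is at least $\Gamma L$ for large $L$. ∎

## VI. Example: The Effect of Cooperation

Consider a homogeneous network under (D2), with $M=1$. If all nodes are always active, the usual small-step covariance $\varepsilon\Sigma$ solves $A\Sigma+\Sigma A=\sigma^2RI$. Let $\chi_1,\dots,\chi_K\ge0$ be the eigenvalues of $-Q$. The normalized MSD per node is then

$$
\frac{\sigma^2}{2K}\sum_{i=1}^K\frac R{R+\chi_i},
$$

which decreases as $Q$ is scaled up. By Theorem 3.1, the worst-case value per node under Algorithm 1 is asymptotic to $\sigma^2(1+d/R)\ln(1/\kappa)$, which increases.

For instance, take $K=10$, $R=0.1$ and $q_{kl}=0.1$ for all $k\ne l$. Compared with vanishing coupling, cooperation lowers the always-active value from $\sigma^2/2$ to $\sigma^2/11$. It raises the worst-case coefficient of $\ln(1/\kappa)$ from $\sigma^2$ to $10\sigma^2$.

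## VII. Conclusion

A single number $\kappa$ governs the worst-case behavior of energy-aware diffusion LMS. It gives the equilibrium tolerance $G\kappa$ under (S), the convergence exponent $\kappa\lambda_A$ under (D1), and the MSD order $\varepsilon\ln(1/\kappa)$ under (D2). No mechanism with the same tolerance avoids the logarithm in the worst case.

Two questions remain open. The leading constant is only bracketed by (10) when the regressors are colored and the network is not homogeneous. Also, our upper bounds cover the particular utilities of [1], but the MSD lower bound uses a game tuned to $\bar\theta$ and $\varepsilon$. We do not claim that those particular utilities attain it.

## Appendix: Proofs of Lemmas 4.1, 4.3 and 4.4

### A. Proof of Lemma 4.1

The regrets are bounded and move by $O(\rho)$ per step, so $\|P_n-P_{n-1}\|\le C\rho$. All entries of $P_n$ are at least $(\delta/2)^K$. On the compact convex set of such stochastic matrices, the invariant law $\pi$ and the matrix $(I-P+\mathbf 1\pi)^{-1}$ are Lipschitz functions of $P$. Hence

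$$
\chi_n=(I-P_n+\mathbf 1\pi_n)^{-1}(\varphi_n-\pi_n\varphi_n)
$$

is bounded, solves $\chi_n-P_n\chi_n=\varphi_n-\pi_n\varphi_n$, and satisfies $\mathbb E\|\chi_n-\chi_{n-1}\|_\infty\le C(\rho+\upsilon)$.

With $b_\tau=P_\tau\chi_\tau(a_\tau)$, the summand in the lemma equals

$$
[\chi_{\tau-1}(a_\tau)-b_{\tau-1}]+[b_{\tau-1}-b_\tau]+(P_\tau\chi_\tau-P_{\tau-1}\chi_{\tau-1})(a_\tau).
$$

The first term is a bounded martingale difference and contributes $O(\sqrt\rho)$. The second contributes $O(\rho)$, by summation by parts. The third contributes $O(\rho+\upsilon)$. ∎

### B. Proof of Lemma 4.3

Cut time into blocks of length $m=\lceil\rho^{-1/4}\rceil$. On a block $(n,n+m]$, let $\bar a$ be the chain with frozen matrix $P_n$, started at $a_n$ and driven by the same uniform random variables as $a$. The two chains differ somewhere in the block with probability at most $C\rho m^2$. By Cauchy–Schwarz,

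$$
\mathbb E\Big|\sum_\tau(a_\tau^k-\bar a_\tau^k)X_\tau\Big|\le Cm^2\sqrt\rho .
$$

Given $\mathcal F_n$, the frozen chain is independent of the data. The sequence $\mathbb E[\bar a_\tau^k\mid\mathcal F_n]$ is monotone in $\tau$, because both switching probabilities are at most $1/2$. Abel summation and (D1) give $|\mathbb E[\sum_\tau\bar a_\tau^kX_\tau\mid\mathcal F_n]|\le C$.

There are $O(1/(\varepsilon m))$ blocks. After multiplication by $\varepsilon$, the conditional means of the block sums contribute $O(1/m+m\sqrt\rho)$ in total, in $L^1$. The centered block sums are martingale differences with second moments $O(m^2)$. By Doob's inequality they contribute $O(\sqrt{\varepsilon m})$. The largest incomplete block obeys the same bound, since its square is at most the sum over blocks of $(\varepsilon\sum_\tau|X_\tau|)^2$. All these bounds tend to zero. ∎

### C. Proof of Lemma 4.4

Given $\mathcal F_{n-1}$, each node is active with probability at least $\delta/2$. Given also $a_n$, the vector $\zeta_n$ is centered. Under the same conditioning, $e_n$ has mean $O(\varepsilon|x_{n-1}|)$ and second moment $O(|x_{n-1}|^2)$.

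Let $V_n$ be $\|x_n\|_A^2$ or $\|\bar x_n\|_A^2$. Expanding the square and using $|Ax|^2\ge\lambda_A\|x\|_A^2$ gives, for small $\varepsilon$,

$$
\mathbb E[V_n\mid\mathcal F_{n-1}]\le(1-\varepsilon\delta\lambda_A/2)V_{n-1}+C_0\varepsilon^2 .
$$

This proves the second-moment bounds, including $\limsup_n\mathbb E|x_n|^2\le C\varepsilon$.

For $V_n=\|\bar x_n\|_A^2$, the increment has conditional second moment at most $C(\varepsilon^2V_{n-1}^2+\varepsilon^2V_{n-1}+\varepsilon^4)$. Hence

$$
\mathbb EV_n^2\le(1-\varepsilon\delta\lambda_A/2)\,\mathbb EV_{n-1}^2+C\varepsilon^2\,\mathbb EV_{n-1}+C\varepsilon^4,
$$

which gives the fourth-moment bound.

Finally, $x_n-\bar x_n$ obeys the same linear recursion as $\bar x_n$, with $e_n$ in place of $\zeta_n$. Therefore

$$
\mathbb E\|x_n-\bar x_n\|_A^2\le(1-\varepsilon\delta\lambda_A/2)\,\mathbb E\|x_{n-1}-\bar x_{n-1}\|_A^2+C\varepsilon^2\,\mathbb E|x_{n-1}|^2 ,
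$$

and its upper limit is $O(\varepsilon^2)$. ∎
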